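\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}
\begin{document}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newtheorem{Assump}[Thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Graduated Natural Thresholding and the Sharp Measurement Threshold for Robust Sparse Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural thresholding is derived from a binary regularization of the optimal $k$-thresholding model. Its existing analysis requires concavity and does not tell how many measurements the regularization can save. We answer this question through the \emph{natural sparsity} $\kappa(x)\le k$ of a $k$-sparse signal, which is about $0.648k$ when the nonzero entries are Gaussian. A graduated algorithm, which uses the regularization in its nonconcave range, converges linearly and stably under a deterministic condition in which $\kappa(x)$ replaces $k$. When $\kappa(x)$ is comparable to $k\ll n$, about $2\kappa(x)\log(n/k)$ Gaussian measurements therefore suffice, against $2k\log(n/k)$ for $\ell_1$-minimization. This remains true if an adversary appends arbitrary further measurements. We prove two matching lower bounds: for low-degree estimators when $k=n^{o(1)}$, and, assuming the spiked Wishart conjecture, for all polynomial-time algorithms when $k/n$ is a small constant. The sharp low-degree threshold for Gaussian measurements with unknown covariance is obtained as well.
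\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} basic task of compressed sensing is to reconstruct a signal $x\in\R^n$ with at most $k$ significant entries from $y=Ax+\nu$, where $A$ is a sensing matrix and $\nu$ is an error vector. It is commonly modeled by
\begin{equation}\label{sco}
\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}.
\end{equation}
The benchmark among efficient methods is $\ell_1$-minimization. For a standard Gaussian matrix and $k/n\to0$, it succeeds with $(2+o(1))k\log(n/k)$ measurements and not with fewer, whatever the nonzero magnitudes of $x$ are \cite{DT09,ALMT14}. Its guarantee is robust, in the sense that it rests only on lower bounds for $\|Av\|_2$ and cannot be destroyed by taking more measurements.

Thresholding methods attack (\ref{sco}) directly. The optimal $k$-thresholding (OT) method of Zhao \cite{Z20} keeps the $k$ entries of a vector that best fit the measurements. Zhao and Luo \cite{ZL22} relaxed its binary selection variables, added a concave \emph{binary regularization}, and obtained the inexpensive natural thresholding (NT) algorithms. Their guarantees assume the restricted isometry property (RIP) and a concave objective, and do not depend on the magnitudes of the signal. They left open the analysis without concavity and the design of a rule for updating the parameters. Behind these problems lies a more basic one. How many measurements can a binary regularization save while keeping the robustness of convex optimization, and can any other efficient method save more?

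Nonconvex methods are known to profit from unequal magnitudes. A two-step version of reweighted $\ell_1$-minimization \cite{CWB08} strictly improves the $\ell_1$ threshold for certain amplitude laws \cite{KXAH11}. Approximate message passing has exact signal-dependent thresholds \cite{DMM09,T24}, but its analysis relies on the precise distribution of $A$. Continuation methods have deterministic guarantees \cite{WLZ14,JJL17}, with conditions on $A$ that are governed by $k$. Kelner et al.\ \cite{KLLST22} studied the \emph{semi-random} model, in which an adversary appends correct measurements. They showed that standard greedy and nonconvex methods fail in it, and gave a fast algorithm that succeeds with the usual order of measurements. On the side of lower bounds, the constant $2$ is known to be sharp for low-degree detection of very sparse binary signals from standard Gaussian measurements \cite{BEHSWZ22}. To our knowledge, the signal-dependent threshold has not been determined for semi-random measurements or for an unknown covariance.

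This paper shows that the answer is given by
$$\kappa(x)=\max_{\emptyset\ne J\subseteq\supp(x)}\frac{\|x_J\|_1^2}{\|x_J\|_2^2},$$
which is also the largest normalized value of the binary regularization over all scales of $x$. The main results are the following.
\begin{itemize}
\item[(i)] A graduated natural thresholding (GNT) algorithm converges linearly and stably under a null space condition of order $\kappa(x)$ instead of $k$ (Theorem \ref{main}). If $k/n\to0$ and $k=o(\kappa(x)\log(n/k))$, it needs only
\begin{equation}\label{thr}
m=(2+o(1))\,\chi\,\kappa(x)\log(n/k)
\end{equation}
Gaussian measurements, to which any others may be added (Corollary \ref{count}). Here $\chi$ bounds the ratio of the largest diagonal entry to the smallest eigenvalue of the unknown covariance.
\item[(ii)] For $k=n^{o(1)}$, low-degree estimators fail below (\ref{thr}), for every profile of magnitudes with $\kappa(x)\to\infty$. This holds for an unknown covariance with any $\chi>1$, and for standard Gaussian rows mixed with an arbitrarily small fraction of other rows (Theorem \ref{low}).
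\item[(iii)] When $k/n$ is a small constant, the spiked Wishart conjecture implies that no polynomial-time algorithm has the guarantee of GNT below (\ref{thr}) with $\chi=1$ (Theorem \ref{wish}).
\end{itemize}

Section \ref{sect2} derives the algorithm and introduces $\kappa(x)$. Its performance is analyzed in Section \ref{sect3}, and the optimality of the regularization is discussed in Section \ref{sect4}. The longer proofs are collected in the appendices.

\emph{Notation:} For $S\subseteq\{1,\dots,n\}$, $\overline S$ is its complement, and $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write $\otimes$ for the entrywise product, $\mathbf e$ for the vector of ones, $\|A\|$ for the spectral norm, and $t_+=\max\{t,0\}$. The operator ${\cal H}_k$ keeps the $k$ largest magnitudes of a vector. A standard Gaussian matrix has independent ${\cal N}(0,1)$ entries. We say that $A$ \emph{dominates} $G$ if $\|Av\|_2\ge\|Gv\|_2$ for all $v$. This is the case when the rows of $G$ occur among those of $A$. Logarithms are natural, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

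\section{Graduated Natural Thresholding Algorithm}\label{sect2}

We first recall the model behind NT, and then modify it.

\subsection{Regularized optimal $k$-thresholding}

At the iterate $x^{(p)}$, with steplength $\lambda>0$, let
\begin{equation}\label{grad}
u^{(p)}=x^{(p)}+\lambda A^T(y-Ax^{(p)}).
\end{equation}
For $u=u^{(p)}$, the OT method minimizes $\|y-A(u\otimes w)\|_2^2$ over $w\in\{0,1\}^n$ with $\mathbf e^Tw=k$. Up to a term independent of $w$, the regularized model used in the experiments of \cite{ZL22} is
\begin{equation}\label{reg}
\min_w\Big\{\|y-A(u\otimes w)\|_2^2+\alpha\sum_i u_i^2w_i(1-w_i):\ \mathbf e^Tw=k,\ 0\le w\le\mathbf e\Big\}.
\end{equation}
The objective is concave for $\alpha\ge\|A\|^2$, and NT minimizes its linearization.

\subsection{A graduated algorithm}

We let $u$ vary together with $w$, and we move the constraint $\mathbf e^Tw=k$ into the objective with multiplier $\alpha\theta^2$, where $\theta>0$. Coordinate $i$ then contributes $\alpha[u_i^2w_i(1-w_i)+\theta^2w_i]$. For a given $z_i=u_iw_i\neq0$, the bracket equals $z_i^2/w_i-z_i^2+\theta^2w_i$. Hence, also when $z_i=0$, it is minimized at $w_i=\min\{|z_i|/\theta,1\}$, with value
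$$\phi_\theta(z_i)=\theta^2-(\theta-|z_i|)_+^2 .$$
So the model becomes $\min_z\|y-Az\|_2^2+\alpha\sum_i\phi_\theta(z_i)$. For $\beta:=\lambda\alpha<1$, a proximal gradient step for this model has a closed form. The algorithm takes one such step for each value of a slowly decreasing $\theta$.

\medskip
\noindent\textbf{GNT algorithm.} Input $(A,y)$, numbers $\lambda,\alpha>0$ with $\beta=\lambda\alpha<1$, and positive scales $\theta_0\ge\theta_1\ge\cdots$. Set $x^{(0)}=0$ and repeat:
\begin{itemize}
\item[S1] Compute $u=u^{(p)}$ by (\ref{grad}).
\item[S2] For $i=1,\dots,n$, set
$$x^{(p+1)}_i=\begin{cases}0,&|u_i|\le\beta\theta_p,\\ \sgn(u_i)(|u_i|-\beta\theta_p)/(1-\beta),&\beta\theta_p<|u_i|<\theta_p,\\ u_i,&|u_i|\ge\theta_p.\end{cases}$$
\end{itemize}

Inspection of the three cases shows that $z=x^{(p+1)}$ satisfies $z=u^{(p)}-\beta\psi$, where, with $\theta=\theta_p$,
\begin{equation}\label{psi}
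\psi_i=\sgn(z_i)(\theta-|z_i|)_+\ \text{ if } z_i\ne0,\qquad |\psi_i|\le\theta\ \text{ if } z_i=0 .
\end{equation}

\begin{Rem}
As for NT, an iteration costs $O(mn)$ operations if $A$ has $m$ rows. Unlike those of NT, the iterates need not be $k$-sparse. The ingredients of GNT are classical. The function $\phi_\theta$ is the minimax concave penalty \cite{Z10}, whose link with relaxed indicator variables appears in \cite{DCL15}. Step S2 is firm thresholding \cite{GB97,FoR08}, and decreasing $\theta$ is a form of graduated nonconvexity \cite{BZ87}. Our contribution is the recovery condition and the proof of its optimality.
\end{Rem}

\subsection{Natural sparsity}

\begin{Def}
For $x\in\R^n$ and $\theta>0$, let $w_i(\theta)=\min\{|x_i|/\theta,1\}$. The \emph{natural sparsity} of $x$ is
\begin{equation}\label{kap}
\kappa(x)=\sup_{\theta>0}\,4\sum_iw_i(\theta)(1-w_i(\theta))=\sup_{\theta>0}\frac4{\theta^2}\sum_i|x_i|(\theta-|x_i|)_+ .
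\end{equation}
\end{Def}

Thus $\kappa(x)$ measures how many selection variables can be far from binary at one scale. It is a hereditary version of the numerical sparsity $\|x\|_1^2/\|x\|_2^2$ studied in \cite{L16}.

\begin{Lem}\label{her}
For $x\ne0$, $\kappa(x)$ is the maximum of $\|x_J\|_1^2/\|x_J\|_2^2$ over nonempty $J\subseteq\supp(x)$. It is attained at a set of the form
\begin{equation}\label{crit}
J=\{i:0<|x_i|<\theta\}\quad\text{with}\quad\theta=2\|x_J\|_2^2/\|x_J\|_1 .
\end{equation}
Moreover $\kappa(x)\le\|x\|_0$, with equality only if all nonzero magnitudes are equal.
\end{Lem}

\emph{Proof.} For fixed $\theta$, the last expression in (\ref{kap}) is the maximum over $J\subseteq\supp(x)$ of $4\|x_J\|_1/\theta-4\|x_J\|_2^2/\theta^2$, attained at $J=\{i:0<|x_i|<\theta\}$. For fixed $J\neq\emptyset$, this quantity has the unique maximizer $\theta=2\|x_J\|_2^2/\|x_J\|_1$, with value $\|x_J\|_1^2/\|x_J\|_2^2$. Maximizing jointly gives the first two claims. The last follows from the Cauchy--Schwarz inequality. \hfill$\Box$

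We call $x^\flat:=x_J$ the \emph{critical part} of $x$, where $J$ is the largest maximizer of the form (\ref{crit}).

\begin{Exa}
Suppose that the empirical law of the $k$ nonzero magnitudes converges to the law $F$ of a positive variable $\xi$. Then
$$\kappa(x)/k\to\kappa_F:=\max_{\theta>0}\,4\theta^{-2}\,\E[\xi(\theta-\xi)_+].$$
One finds $\kappa_F=3/4$ for uniform entries and, numerically, $\kappa_F\approx0.648$ for Gaussian and $\kappa_F\approx0.557$ for Laplace entries. If the magnitudes decay geometrically with ratio $a<1$, then $\kappa(x)<(1+a)/(1-a)$ for every $k$.
\end{Exa}

\section{Guaranteed Performance and Stability}\label{sect3}

We use a support-dependent, robust form of the width property of Kashin and Temlyakov \cite{KT07}.

\begin{Def}
Let $S\ne\emptyset$ and $s,\tau>0$. The matrix $A$ has the property $\mathrm{WP}(S,s,\tau)$ if
\begin{equation}\label{wp}
\|v\|_2\le\|v_{\overline S}\|_1/\sqrt s+\tau\|Av\|_2\quad\text{for all }v\in\R^n .
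\end{equation}
\end{Def}

The property passes to every matrix that dominates $A$. For $s>|S|$, it implies the null space property needed by $\ell_1$-minimization \cite{FR13}. We show that GNT needs only $s>\kappa(x_S)$. The key is the next inequality.

\begin{Lem}\label{key}
Let $z,\psi$ satisfy (\ref{psi}). For any $x$ and $S$, the vector $v=z-x$ satisfies
$$\psi^Tv\ge\theta\|v_{\overline S}\|_1-\|v\|_2^2-\tfrac14\theta^2\kappa(x_S)-2\theta\|x_{\overline S}\|_1 .$$
\end{Lem}

\emph{Proof.} Put $D_i=\psi_iv_i+v_i^2$. We claim that
\begin{align}
D_i&\ge-|x_i|(\theta-|x_i|)_+,\label{pa}\\
D_i&\ge\theta|v_i|-2\theta|x_i|.\label{pb}
\end{align}
By symmetry, assume $z_i\ge0$. If $z_i=0$, then $D_i\ge-\theta|x_i|+x_i^2$. If $z_i>\theta$, then $D_i=v_i^2$. If $0<z_i\le\theta$, then $D_i=(z_i-x_i)(\theta-x_i)$. This product is nonnegative unless $0<x_i<\theta$, in which case it is at least $-x_i(\theta-x_i)$. So (\ref{pa}) holds.

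If $|v_i|\le|x_i|$, then (\ref{pb}) follows from (\ref{pa}). Otherwise $z_i>0$, $v_i>0$ and $D_i=v_i(\max\{\theta,z_i\}-x_i)$. For $v_i\ge\theta$, this is at least $v_i^2\ge\theta v_i$. For $v_i<\theta$, it is at least $v_i(\theta-|x_i|)\ge\theta v_i-\theta|x_i|$. So (\ref{pb}) holds.

Now sum (\ref{pa}) over $S$ and (\ref{pb}) over $\overline S$, and use (\ref{kap}). \hfill$\Box$

\begin{Thm}\label{main}
Let $y=Ax+\nu$. Suppose that $A$ has $\mathrm{WP}(S,s,\tau)$ and that
\begin{equation}\label{cond}
\kappa(x_S)\le(1-\gamma)s\quad\text{for some }\gamma\in(0,1).
\end{equation}
Take $0<\lambda\le\|A\|^{-2}$, $\alpha=\gamma/(32\tau^2)$ and $q=1-\lambda\alpha\gamma/2$. Let $r_p=\max\{q^pR,r_*\}$, where $R>0$ and
$$R\ge\|x\|_2,\qquad r_*\ge\frac{16}\gamma\max\Big\{\tau\|\nu\|_2,\ \frac{\|x_{\overline S}\|_1}{\sqrt s}\Big\}.$$
Then the iterates of GNT with $\theta_p=2r_p/\sqrt s$ satisfy
$$\|x^{(p)}-x\|_2\le\max\{q^pR,\ r_*\}\quad\text{for all }p\ge0 .$$
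In particular, if $\nu=0$ and $\supp(x)\subseteq S$, the choice $r_*=0$ gives linear convergence to $x$.
\end{Thm}

\emph{Proof.} Applying (\ref{wp}) to a vector supported on $S$ gives $\tau\|A\|\ge1$, so that $\beta=\lambda\alpha\le1/32$. The claim holds for $p=0$. Assume it for $p$, and write
$$r=r_p,\quad v^-=x^{(p)}-x,\quad v=x^{(p+1)}-x,\quad d=\|v\|_2,\quad b=\|Av\|_2 .$$
The matrix $Q=I-\lambda A^TA$ satisfies $0\preceq Q\preceq I$, and $v=Qv^-+\lambda A^T\nu-\beta\psi$. Moreover,
$$2v^TQv^-\le (v^-)^TQv^-+v^TQv\le r^2+d^2-\lambda b^2 .$$
Taking the inner product of the expression for $v$ with $2v$ therefore gives
\begin{equation}\label{e1}
d^2\le r^2-\lambda b^2+2\lambda\|\nu\|_2b-2\beta\psi^Tv .
\end{equation}
By (\ref{wp}), (\ref{cond}) and $r\ge r_*$, respectively,
$$\theta_p\|v_{\overline S}\|_1\ge2r(d-\tau b),\qquad\tfrac14\theta_p^2\kappa(x_S)\le(1-\gamma)r^2,\qquad2\theta_p\|x_{\overline S}\|_1\le\tfrac14\gamma r^2 .$$
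Thus Lemma \ref{key} yields
\begin{equation}\label{e2}
\psi^Tv\ge\tfrac34\gamma r^2-(d-r)^2-2\tau rb .
\end{equation}
Substitute (\ref{e2}) into (\ref{e1}). Since $\|\nu\|_2\le\gamma r/(16\tau)=2\alpha\tau r$, the terms containing $b$ add up to at most
$$\lambda(-b^2+8\alpha\tau rb)\le16\lambda\alpha^2\tau^2r^2=\tfrac12\beta\gamma r^2 .$$
Hence $d^2-2\beta(d-r)^2\le(1-\beta\gamma)r^2$. As $2\beta\le1$, the left side is at least $2dr-r^2$. It follows that $d\le qr\le r_{p+1}$. \hfill$\Box$

Note that $\alpha\le\|A\|^2/32$, well below the concavity bound for (\ref{reg}).

Our first application concerns the RIP. Recall that $\delta_K$ is the least $\delta$ such that $|\|Az\|_2^2-\|z\|_2^2|\le\delta\|z\|_2^2$ for all $K$-sparse $z$.

\begin{Cor}\label{rip}
Let $1\le|S|\le k$, let $l\ge1$ be an integer, and put $\delta=\delta_{k+l+1}$. If
$$(\delta_1+\delta)\,\kappa(x_S)<(1-\delta)\,l,$$
then (\ref{wp}) and (\ref{cond}) hold for some $s$ and $\gamma$, with $\tau=\sqrt{2/(1-\delta)}$.
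\end{Cor}

\emph{Proof.} We use Maurey's sampling argument, as in \cite{O16}. Given $v$, let $a=\|v_{\overline S}\|_1$. Draw $l+1$ independent vectors, each equal to $a\sgn(v_i)$ times the $i$th unit vector with probability $|v_i|/a$, $i\in\overline S$ (and zero if $a=0$). Let $Z$ be their average plus $v_S$. Then $Z$ is $(k+l+1)$-sparse, $\E Z=v$, and
$$\E\|Z\|_2^2=\|v\|_2^2+\frac{a^2-\|v_{\overline S}\|_2^2}{l+1},\qquad\E\|AZ\|_2^2\le\|Av\|_2^2+\frac{(1+\delta_1)a^2}{l+1}.$$
From $\|AZ\|_2^2\ge(1-\delta)\|Z\|_2^2$ we get
$$(1-\delta)l\|v\|_2^2\le(\delta_1+\delta)a^2+(l+1)\|Av\|_2^2 .$$
So (\ref{wp}) holds for every $s$ with $(\delta_1+\delta)s\le(1-\delta)l$, and some such $s$ exceeds $\kappa(x_S)$. \hfill$\Box$

For columns of unit norm, it suffices that $\delta_{3k}<(2k-1)/(2k-1+\kappa(x_S))$. For general columns, it suffices that $\delta_{2k}<(k-1)/(k-1+2\kappa(x_S))$. The latter bound approaches $1$ when $\kappa(x_S)\ll k$, whereas $\ell_1$-minimization can fail just above $1/\sqrt2$ regardless of the magnitudes \cite{DG09}.

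We turn to random measurements. For $\chi\ge1$, let ${\cal C}_\chi$ be the set of covariance matrices $\Sigma\succeq I$ with all diagonal entries at most $\chi$. Thus ${\cal C}_1=\{I\}$.

\begin{Thm}\label{gauss}
Let $G$ have $m$ independent ${\cal N}(0,\Sigma)$ rows, where $\Sigma\in{\cal C}_\chi$. Fix $S$ with $1\le|S|\le k$, $s\in(0,n]$ and $t>0$, and suppose that
$$\Delta:=\sqrt{m-1}-\sqrt k-\sqrt{\chi s}\,\big(1+\sqrt{2\log(n/s)}\big)-t>0 .$$
Then, with probability at least $1-e^{-t^2/2}$, every matrix that dominates $G$ has $\mathrm{WP}(S,s,1/\Delta)$.
\end{Thm}

The proof is given in {\sc Appendix A}.

\begin{Cor}\label{count}
Fix $\varepsilon>0$ and $\chi\ge1$. Let $x\ne0$ be $k$-sparse with $k/n\to0$, and put $\kappa=\kappa(x)$. Let $G$ be as above, with
\begin{equation}\label{mm}
m\ge(1+\varepsilon)\big(\sqrt k+\sqrt{2\chi\kappa\log(n/\kappa)}\big)^2 .
\end{equation}
Then w.h.p.\ Theorem \ref{main} applies to all $A$ dominating $G$ and all $\nu$, with $S=\supp(x)$ and with $\gamma$ and $\tau\sqrt m$ depending only on $\varepsilon$. In particular, the error bound of GNT decreases geometrically to $C_\varepsilon\|\nu\|_2/\sqrt m$.
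\end{Cor}

\emph{Proof.} Choose $\gamma$ with $c:=(1+\varepsilon)(1-\gamma)>1$. Take $s=\kappa/(1-\gamma)$ and $t=m^{1/4}$. Since $\log(n/\kappa)\to\infty$, we have $m\to\infty$ and $\Delta\ge(1-c^{-1/2}-o(1))\sqrt m$. \hfill$\Box$

If $k=o(\kappa\log(n/k))$, then (\ref{mm}) reduces to (\ref{thr}). If instead $\kappa\log(n/\kappa)=o(k)$, then $(1+o(1))k$ measurements suffice.

\begin{Rem}
The algorithm does not need to know $\Sigma$ or $\kappa(x)$. One may use the largest $s$ for which $\Delta/\sqrt m$ has a prescribed value. For $x$ supported on $S$, (\ref{wp}) allows $R=\tau(\|y\|_2+\|\nu\|_2)$, and an upper bound may replace $\|\nu\|_2$ throughout.

Halving the error bound takes $O(\tau^2\|A\|^2/\gamma^2)$ iterations. If additional rows make $\|A\|$ large, take $M\ge\|G\|^2$ and multiply $A$ and $y$ by $W=\sqrt{2M}(AA^T+MI)^{-1/2}$. Then $(WA)^TWA=f(A^TA)$, where $f(t)=2Mt/(t+M)$ is operator monotone and $f(t)\ge t$ on $[0,M]$. So $WA$ still dominates $G$, while $\|WA\|^2\le2M$ and $\|W\|\le\sqrt2$. The value $M=2\chi mn$ is valid w.h.p., and thus the running time is polynomial.
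\end{Rem}

\section{Further Discussion on Regularization: Optimality}\label{sect4}

Many binary regularizations are available \cite{ZL22}, and one may ask whether another of them, or an unrelated method, improves on (\ref{thr}). Exhaustive search recovers a fixed $k$-sparse signal from $k+1$ noiseless Gaussian measurements. Any obstruction must therefore be computational.

\subsection{Low-degree estimators}

Low-degree polynomials are a standard model of efficient estimation \cite{SW22}. We use a larger class, in the spirit of the coordinate degree of \cite{K24}.

\begin{Def}
An estimator $\widehat x(A,y)$ has \emph{column degree} at most $D$ if each $\widehat x_i$ is a finite sum of measurable functions, each of which depends only on $y$ and on at most $D$ columns of $A$, and grows at most polynomially in $A$ for fixed $y$.
\end{Def}

The class contains all polynomials of degree $D$ in $A$ whose coefficients are arbitrary functions of $y$.

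\begin{Thm}\label{low}
Fix $\varepsilon,\eta\in(0,1)$ and $\chi\ge1$. Let $x$ be a uniformly random signed permutation of a given $k$-sparse vector. Suppose that $\kappa=\kappa(x)\to\infty$, $\log k=o(\log n)$ and
$$m\le2(1-\varepsilon)\chi\kappa\log n .$$
For large $n$ there are covariance matrices $\Sigma_x$ with the following property. Given $x$, draw the $m$ rows of $A$ independently as follows, and set $y=Ax$.
\begin{itemize}
\item[(i)] If $\chi>1$, each row is ${\cal N}(0,\Sigma_x)$, and $\Sigma_x\in{\cal C}_\chi$.
\item[(ii)] If $\chi=1$, each row is ${\cal N}(0,I)$ with probability $1-\eta$ and ${\cal N}(0,\Sigma_x)$ otherwise.
\end{itemize}
Then, for a constant $c_0=c_0(\varepsilon,\eta,\chi)>0$, every estimator of column degree at most $c_0\kappa$ satisfies
$$\E\|\widehat x-x\|_2^2\ge(1-o(1))\|x^\flat\|_2^2 .$$
\end{Thm}

The proof is given in {\sc Appendix B}. It chooses the rows so that all columns in the support of $x^\flat$ are equally correlated with $y$, which hides the differences between their coefficients. The use of a few outlying rows to hide a sparse mean shift comes from lower bounds in robust statistics \cite{DKS17}.

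The bound is the error made by estimating the critical part by zero. In case (ii), $A$ dominates a standard Gaussian matrix with about $(1-\eta)m$ rows, and $\eta$ is arbitrary. Hence Theorem \ref{low} matches Corollary \ref{count} in both cases, including the constant, whenever $k=o(\kappa\log n)$.

Theorem \ref{low} remains true if independent noise is added to $y$, as one sees by conditioning on the noise. This matters because lattice methods, which the low-degree model does not capture, can decode discrete signals from essentially noiseless data \cite{GZ18}.

The next example shows that correct additional measurements can make recovery harder.

\begin{Exa}\label{sep}
Let $x$ have $3l$ entries of magnitude $2$ and $4l$ entries of magnitude $1$, where $l\to\infty$ and $\log l=o(\log n)$. Then $k=7l$, $\kappa(x)=6.25\,l$ and $x^\flat=x$. Let $A$ be standard Gaussian with $m\sim cl\log n$ rows, where $c>8$.

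Given $y=Ax$, the vector $g=A^Ty/\|y\|_2$ is Gaussian with mean $\|y\|_2x/\|x\|_2^2$ and covariance at most $I$. So w.h.p.\ $|g_i|\le(1+o(1))\sqrt{2\log n}$ off the support, and $|g_i|=(|x_i|/4+o(1))\sqrt{c\log n}$ on it. Thus ${\cal H}_{3l}(g)$ locates the large entries. Projecting out their columns leaves a standard Gaussian problem with $m-3l$ rows and $4l$ entries of equal magnitude. There the same statistic has magnitude $(1/2+o(1))\sqrt{c\log n}$ on the support and locates it. Least squares then returns $x$.

Hence $c>8$ suffices for purely Gaussian measurements. Once a small fraction of rows may be added, the low-degree threshold is $c=12.5$, and GNT attains it. The threshold of $\ell_1$-minimization is $c=14$.
\end{Exa}

Monotone adversaries are known to move information-theoretic thresholds \cite{MPW15}, and the question whether they can create a computational gap was raised in \cite{BBKS24}. Example \ref{sep} exhibits such a gap for sparse recovery, in the low-degree model.

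\subsection{General polynomial-time algorithms}

For signals of linear sparsity we give a reduction from a standard conjecture. Negatively spiked models were used earlier for hardness of sparse regression in \cite{KKMR24,BDT24}.

\begin{Assump}\label{ass}
Fix $b,\eta\in(0,1)$ and a bounded law with mean $0$ and variance $1$. Let $h\in\R^N$ be a hidden vector with independent entries from this law. No randomized polynomial-time algorithm distinguishes, with error probability $o(1)$, between $\lceil(1-\eta)N\rceil$ independent samples from ${\cal N}(0,I)$ and equally many from ${\cal N}(0,I-b\,hh^T/N)$.
\end{Assump}

The last matrix is positive definite w.h.p. The assumption is a special case of the conjecture that spiked Wishart models are hard to detect below the spectral threshold; see \cite{BKW19} for its formulation and for supporting evidence.

\begin{Thm}\label{wish}
Suppose that Assumption \ref{ass} holds. Let $F$ be a law on $(0,\infty)$ with finite second moment, and let $0<c<\kappa_F$. There is $c_1>0$, depending only on $F$, such that for every $\varepsilon>0$ and all sufficiently small $\rho>0$ there are random instances $(x,G,A,\nu)$, $n\to\infty$, with the following properties.
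\begin{itemize}
\item[(i)] $G$ is standard Gaussian, is independent of $x$, and has $m=\lceil2c\rho n\log(1/\rho)\rceil$ rows.
\item[(ii)] In probability, $\|x\|_0/n\to\rho$ and the empirical law of the nonzero magnitudes tends to $F$.
\item[(iii)] W.h.p., $A$ dominates $G$ and $\|\nu\|_2\le\varepsilon\sqrt m\|x\|_2$.
\item[(iv)] No randomized polynomial-time algorithm with input $(A,Ax+\nu)$ achieves $\|\widehat x-x\|_2\le c_1\|x\|_2$ w.h.p.
\end{itemize}
\end{Thm}

The proof is given in {\sc Appendix C}. In contrast, let $c>\kappa_F$ and let $\rho$ be small. Theorems \ref{main} and \ref{gauss}, with $s=\rho n\sqrt{c\kappa_F}$, show that under (i)--(iii) GNT attains relative error $C\varepsilon$ w.h.p., where $C$ depends only on $c/\kappa_F$. So the transition occurs exactly at $c=\kappa_F$.

\section{Conclusions}

Used in its nonconcave range with a decreasing scale, the binary regularization behind natural thresholding replaces the sparsity $k$ by the natural sparsity $\kappa(x)$ in the recovery condition. The resulting guarantee is deterministic, stable, and unaffected by additional measurements. Two lower bounds show that the corresponding number of Gaussian measurements is sharp.

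The first lower bound is unconditional, but concerns a restricted class of estimators and $k=n^{o(1)}$. The second covers all polynomial-time algorithms at small linear sparsity, but it is conditional, and its adversary uses a general dominating matrix and a small error vector. We have not proved a matching lower bound for $k=n^a$ with fixed $0<a<1$. The exact threshold at a fixed ratio $k/n$ is also open.

\section*{Appendix A: Proof of Theorem \ref{gauss}}

\emph{Proof.} Write $G=G_0\Sigma^{1/2}$ with $G_0$ standard Gaussian. Gordon's theorem \cite[Theorem 9.21]{FR13} states that, for a subset $T$ of the unit sphere, with probability at least $1-e^{-t^2/2}$,
$$\inf_{z\in T}\|G_0z\|_2\ge\sqrt{m-1}-\E\sup_{z\in T}g^Tz-t,\qquad g\sim{\cal N}(0,I).$$
Let $K=\{v:\|v_{\overline S}\|_1\le\sqrt s\|v\|_2\}$, and let $T$ consist of the unit vectors $\Sigma^{1/2}v$ with $v\in K$. For these, $\|v\|_2\le1$.

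Let $P$ be the orthogonal projector onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$. The Gaussian vector $\widetilde g=\Sigma^{1/2}(I-P)g$ vanishes on $S$, and its entries have variance at most $\chi$. With $a=\sqrt{2\chi\log(n/s)}$, every $\Sigma^{1/2}v\in T$ satisfies
$$g^T\Sigma^{1/2}v\le\|Pg\|_2+\widetilde g^Tv_{\overline S}\le\|Pg\|_2+a\sqrt s+\Big(\sum_i(|\widetilde g_i|-a)_+^2\Big)^{1/2}.$$
We have $\E(|\widetilde g_i|-a)_+^2\le\chi e^{-a^2/(2\chi)}=\chi s/n$. So the right side has expectation at most $\sqrt k+a\sqrt s+\sqrt{\chi s}$. With the stated probability, it follows that
$$\|Gv\|_2\ge\Delta\|\Sigma^{1/2}v\|_2\ge\Delta\|v\|_2\quad\text{for all }v\in K.$$
For $v\notin K$ we have $\|v\|_2<\|v_{\overline S}\|_1/\sqrt s$. Thus (\ref{wp}) holds for $G$, and hence for every matrix that dominates it. \hfill$\Box$

\section*{Appendix B: Proof of Theorem \ref{low}}

\emph{Proof. Step 1: The rows.} Let $J=\supp(x^\flat)$, and put
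$$z=x^\flat/\|x^\flat\|_2,\qquad\sigma=\sgn(z)/\sqrt\kappa,\qquad d=\sigma-z .$$
These vectors are supported on $J$. Lemma \ref{her} gives $\|z\|_1=\sqrt\kappa$ and $|z_i|<2/\sqrt\kappa$. Hence $\sigma^Tz=1$, $d^Tz=0$ and $|d_i|\le1/\sqrt\kappa$. Each row of $A$ will have the form
\begin{equation}\label{row}
(I-zz^T)g+b\,\sigma+\zeta\,d,
\end{equation}
where $g\sim{\cal N}(0,I)$ is independent of $(b,\zeta)$, $b\sim{\cal N}(0,\mu)$, and $\E[\zeta\mid b]=0$. The inner product of (\ref{row}) with $z$ is $b$.

In case (i), fix $\mu\in(1/\chi,1)$ with $\mu\chi(1-\varepsilon)\le1-\varepsilon/2$. Let $\zeta\sim{\cal N}(0,C)$ be independent of $b$, where $C$ is so large that $\mu':=(1/\mu+1/C)^{-1}>1/\chi$. The covariance of (\ref{row}) is $\Sigma'=I-zz^T+\mu\sigma\sigma^T+Cdd^T$. Since $z=\sigma-d$, the Cauchy--Schwarz inequality gives $\mu\sigma\sigma^T+Cdd^T\succeq\mu'zz^T$, and so $\Sigma'\succeq\mu'I$. Also $\Sigma'_{ii}\le1+(1+C)/\kappa$. Thus $\Sigma_x=\Sigma'/\mu'$ lies in ${\cal C}_\chi$ for large $n$. A constant rescaling of the data does not change column degrees, so we work with (\ref{row}).

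In case (ii), let $\mu=1$. Independently of $b$, set $\zeta=-b$ with probability $1-\eta$ and $\zeta=(1/\eta-1)b$ otherwise. In the first event, (\ref{row}) equals $(I-zz^T)g+bz$, which is ${\cal N}(0,I)$. In the second it is a centered Gaussian vector, whose covariance we call $\Sigma_x$.

\emph{Step 2: Conditioning.} Let $(b_j,\zeta_j)$ be the variables of row $j$, and $\mathbf b=(b_1,\dots,b_m)^T$. In both cases $m\mu\le2(1-\varepsilon/2)\kappa\log n$. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{good}
\|\mathbf b\|_2^2\le2(1-\varepsilon/4)\kappa\log n,\qquad\sum_j(1+b_j^4)\le10\chi\kappa\log n .
\end{equation}
Condition on $x-x^\flat$, on the columns of $A$ indexed by its support $H$, and on a vector $\mathbf b$ satisfying (\ref{good}). This fixes $y$. All estimates below are uniform in the conditioning.

The vector $z$ is now a uniformly random signed permutation of a fixed vector on the coordinates outside $H$, of which there are at least $n/2$. Let $P_z$ be the law of the columns $a_i$, $i\notin H$, given $z$. Let $Q$ be the law under which they are independent standard Gaussian vectors, and let $\|\cdot\|_Q$ be the norm of $L^2(Q)$. Under $P_z$, the columns outside $J$ have the same law as under $Q$ and are independent of those in $J$.

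For $i\in J$, let $\Lambda_i=\exp(\sigma_ia_i^T\mathbf b-\|\mathbf b\|_2^2/(2\kappa))$. This is the density of ${\cal N}(\sigma_i\mathbf b,I)$ relative to ${\cal N}(0,I)$. Define
$${\cal E}=\{\Lambda_i\le n^{1-\varepsilon/8}\text{ for all }i\in J\}.$$
Under $P_z$,
$$\log\Lambda_i=\frac{\|\mathbf b\|_2^2}{2\kappa}+N_i+\sigma_id_i\sum_j\zeta_jb_j,$$
where $N_i$ is a centered Gaussian variable of variance at most $2\log n$. The first term is at most $(1-\varepsilon/4)\log n$. In probability, $\max_{i\in J}|N_i|=O(\sqrt{\log n\log k})=o(\log n)$. In the last term, $|\sigma_id_i|\le1/\kappa$, and the sum has mean zero and variance $O(\kappa\log n)$ by (\ref{good}). Therefore $\pi:=P_z({\cal E})=1-o(1)$. By symmetry, $\pi$ does not depend on $z$.

\emph{Step 3: Small sets of columns.} Let $B\subseteq J$ with $1\le l:=|B|\le c_0\kappa$. Let $L_B$ be the density, relative to $Q$, of the measure $P_z(\{(a_i)_{i\in B}\in\cdot\}\cap{\cal E})$. We claim that, if $c_0$ is small,
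\begin{equation}\label{LB}
\|L_B\|_Q^2\le\Theta^{\,l},\qquad\Theta:=n^{1-\varepsilon/16}.
\end{equation}
Let $P$ be the law of these columns under $P_z$, and let $P^0$ have density $\prod_{i\in B}\Lambda_i$ relative to $Q$. We have $L_B\le dP/dQ$, and $L_B$ vanishes unless $\Lambda_i\le n^{1-\varepsilon/8}$ for all $i\in B$. Hence
\begin{equation}\label{LB2}
\|L_B\|_Q^2\le n^{(1-\varepsilon/8)l}\,\E_{P^0}(dP/dP^0)^2 .
\end{equation}
The last expectation is a product over the rows. Restrict row $j$ to $B$ and subtract $b_j\sigma_B$. The result is ${\cal N}(0,I)$ under $P^0$. Under $P$ it is a mixture over $\zeta_j$ of ${\cal N}(\zeta_jd_B,I-z_Bz_B^T)$.

Put $r=\|z_B\|_2^2\le4l/\kappa\le4c_0<1$. Let $\varphi$ be the standard Gaussian density on $\R^B$, and $\varphi_v$ the density of ${\cal N}(v,I-z_Bz_B^T)$. Write $v_1$ for the scalar component of $v$ along $z_B$ and $v_\perp$ for its orthogonal part. Completing the square gives
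$$\int\frac{\varphi_v\varphi_{v'}}{\varphi}=\frac1{\sqrt{1-r^2}}\exp\Big(v_\perp^Tv'_\perp+\frac{2v_1v_1'-r(v_1^2+v_1'^2)}{2(1-r^2)}\Big).$$
The fraction in the exponent is at most $v_1v_1'/(1+r)$. So the factor of row $j$ is at most
$$(1-r^2)^{-1/2}\,\E\exp(\omega\zeta_j\zeta_j'),$$
where $\zeta_j'$ is an independent copy of $\zeta_j$ given $b_j$, and $\omega$ is a number with $0\le\omega\le\|d_B\|_2^2\le l/\kappa$.

In case (i), the last expectation is $(1-C^2\omega^2)^{-1/2}$. In case (ii), $\zeta_j\zeta_j'$ is centered and bounded by $b_j^2/\eta^2$, so Hoeffding's lemma bounds it by $\exp(\omega^2b_j^4/(2\eta^4))$. For small $c_0$, the factor is thus at most $\exp(C_1(1+b_j^4)l^2/\kappa^2)$, where $C_1$ does not depend on $c_0$. By (\ref{good}), the product is at most $n^{10\chi C_1c_0l}$. Choosing $10\chi C_1c_0\le\varepsilon/16$ in (\ref{LB2}) proves (\ref{LB}).

\emph{Step 4: The estimation error.} Fix $i\notin H$, and regard $f=\widehat x_i$ as a function of the columns outside $H$. Consider its Efron--Stein decomposition $f=\sum_Uf_U$ under $Q$. Here $f_U$ depends only on the columns in $U$ and integrates to zero in each of them, and the $f_U$ are orthogonal. Only sets with $|U|\le c_0\kappa\le k$ occur. By the growth condition, all partial integrals exist and the decomposition holds pointwise.

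For $B\subseteq J$ put $f^B=\sum_{U\cap J=B}f_U$. Then $f^\emptyset$ does not involve the columns in $J$. Let $h$ be the conditional expectation of $1_{\cal E}(f-f^\emptyset)$ under $P_z$, given the columns outside $J$. It is the sum, over $B\ne\emptyset$, of the $Q$-integrals of $f^BL_B$ in the columns of $B$. By (\ref{LB}) and the Cauchy--Schwarz inequality,
$$\|h\|_Q^2\le\Big(\sum_{B\ne\emptyset}\Theta^{|B|/2}\|f^B\|_Q\Big)^2\le2\sum_{U\cap J\ne\emptyset}(k\Theta)^{|U\cap J|}\|f_U\|_Q^2,$$
where we used $\sum_{\emptyset\neq B\subseteq J}k^{-|B|}\le e-1$. For fixed $U$, the probability that $|U\cap J|\ge l$ is at most $(2k^2/n)^l$. Since $k^3\Theta/n\to0$, we obtain
\begin{equation}\label{hh}
\E_z\|h\|_Q^2\le\epsilon_n^2\|f\|_Q^2,\qquad\epsilon_n^2:=2\sum_{l\ge1}(2k^3\Theta/n)^l\to0 .
\end{equation}

Let $\Gamma^2=\E_z\|f^\emptyset-x_i\|_Q^2$. The $Q$-mean of $f^\emptyset$ does not depend on $z$, and $\E_zx_i=0$. Hence
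$$\Gamma^2=\E_z\|f^\emptyset\|_Q^2+\E_zx_i^2\ge(1-2k^2/n)\|f\|_Q^2+\E_zx_i^2 .$$
In particular, $\|f\|_Q\le2\Gamma$ for large $n$. Multiply the inequality
$$(f-x_i)^2\ge(f^\emptyset-x_i)^2+2(f^\emptyset-x_i)(f-f^\emptyset)$$
by $1_{\cal E}$ and take expectations. Since ${\cal E}$ is independent of the columns outside $J$, (\ref{hh}) gives
$$\E(f-x_i)^2\ge\pi\Gamma^2-2\Gamma\epsilon_n\|f\|_Q\ge(\pi-4\epsilon_n)\Gamma^2\ge(1-o(1))\E_zx_i^2 .$$
Summing over $i\notin H$ and removing the conditioning completes the proof. \hfill$\Box$

\section*{Appendix C: Proof of Theorem \ref{wish}}

\emph{Proof.} Let $\xi\sim F$, let $\theta$ attain $\kappa_F$, and put $M_j=\E[\xi^j1_{\xi<\theta}]$. As in Lemma \ref{her}, $\kappa_F=M_1^2/M_2$. Set $c_1=(M_2/\E\xi^2)^{1/2}/21$ and $\varepsilon_1=\min\{\varepsilon/4,1/10\}$. Define
$$a=\sqrt{2c\log(1/\rho)/\kappa_F},\qquad t=\Pr(|{\cal N}(0,1)|>a),\qquad N=\lfloor tn\rfloor .$$
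As $\rho\to0$ we have $t=\rho^{c/\kappa_F+o(1)}$. Hence $t\to0$ and, because $c<\kappa_F$, $\rho\log(1/\rho)/t\to0$. Below, $\approx$ means that a ratio tends to one in probability when first $n\to\infty$ and then $\rho\to0$.

\emph{Step 1: The signal.} Choose a uniformly random set $T$ of $N$ coordinates and uniform signs $\sigma\in\{\pm1\}^n$. Put $x_i=\sigma_iX_i$, where the $X_i$ are independent given $T$ and are drawn as follows.
\begin{itemize}
\item For $i\in T$: with probability $p=\rho M_0/t$, draw $X_i$ from $F$ conditioned on $\xi<\theta$. Otherwise $X_i=0$.
\item For $i\notin T$: with probability $\rho(1-M_0)/(1-t)$, draw $X_i$ from $F$ conditioned on $\xi\ge\theta$. Otherwise $X_i=0$.
\end{itemize}
Then (ii) holds. Let $J=\{i:0<|x_i|<\theta\}$, so that $x_T=x_J$. For $i\in T$, the mean of $X_i$ is $\bar X=\rho M_1/t$. Put
$$h=x_J-\bar X\sigma_T,\qquad\widehat h=h/\|h\|_2 .$$
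Up to the signs $\sigma$, the entries of $h$ on $T$ are independent, identically distributed, bounded and centered.

\emph{Step 2: Coupling with $G$.} Given $x$, the set $D=T\setminus J$ is a uniform subset of size $N-|J|$ of the zero coordinates, and $\sigma_D$ is uniform. Draw $G$ independently of $x$, and put $u=Gx_J/\|Gx_J\|_2$ and $g=G^Tu$. Given $x$, the entries of $g$ on the zero coordinates are independent standard Gaussian variables. We may therefore realize $D$ and $\sigma_D$ as the positions and signs of the $N-|J|$ largest of these entries in magnitude. Note that, given $(x,u,g)$, the restriction of $(I-uu^T)G$ to $x_J^\perp$ is a standard Gaussian map into $u^\perp$.

We have $\|x_J\|_2^2\approx\rho nM_2$ and $u^TG\sigma_D=\sum_{i\in D}|g_i|\approx tna$. By the choice of $a$,
$$\|Gx_J\|_2\approx\sqrt m\|x_J\|_2\approx\rho nM_1a\approx\bar X\,u^TG\sigma_D .$$
Now write
$$Gh=\big(\|Gx_J\|_2-\bar Xu^TG\sigma_D\big)u-\bar XG\sigma_J-\bar X(I-uu^T)G\sigma_D .$$
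The two parts of the first term cancel to leading order. The other terms have norm $O(\bar X\sqrt{mN})$ w.h.p., and $\bar X\sqrt N\approx(\rho\kappa_F/t)^{1/2}\|x_J\|_2$. So, for small $\rho$, w.h.p.
\begin{equation}\label{c1}
\|h-x_J\|_2\le\varepsilon_1\|x_J\|_2,\qquad\|G\widehat h\|_2\le\varepsilon_1\sqrt m .
\end{equation}
Fix such a $\rho$, so small that also $m\le N/4$ for large $n$ and that $p$ is small enough for Step 5.

\emph{Step 3: A random subspace almost in the kernel.} For a small constant $\eta>0$, let $M=\lceil(1-\eta)N\rceil$ and $d=N-M$. Let $E$ be the subspace of $\R^T$ orthogonal to $x_J$ and $g$. Given $(x,u,g)$, the law of the restriction $G|_E$ is invariant under rotations of $E$, and its kernel has dimension at least $N-2-m\ge d$. A uniformly random $d$-dimensional subspace of this kernel is therefore uniform in $E$. We can thus realize it as the range of $P_EZ$, where $P_E$ is the orthogonal projector onto $E$ and $Z$ is a standard Gaussian $N\times d$ matrix independent of $(x,u,g)$.

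Let $V_0\subseteq\R^T$ be the range of $Z$. W.h.p., $\|G\|\le3\sqrt n$, $\|Z-P_EZ\|\le2\sqrt d$, and the least singular value of $Z$ is at least $\sqrt N/2$. Since $GP_EZ=0$, for small $\eta$ we obtain
\begin{equation}\label{c2}
\|Gv\|_2\le12\sqrt{\eta n}\,\|v\|_2\le\varepsilon_1\sqrt m\,\|v\|_2\quad\text{for all }v\in V_0 .
\end{equation}
Given $(x,T,\sigma_T)$, the subspace $V_0$ is uniform in $\R^T$. So we may write $V_0=\ker Y_0$, where $Y_0$ is a standard Gaussian $M\times N$ matrix independent of $(x,T,\sigma_T)$. Also, $v_0=P_{V_0}\widehat h$ satisfies $\|v_0\|_2^2\to\eta$ in probability. We take $\eta<1/4$.

\emph{Step 4: The instance.} For a constant $b\in(0,1)$, define $\varsigma>0$ by $\varsigma^2=1-b\|h\|_2^2/\E\|h\|_2^2$. This is possible w.h.p., since the right side tends to $1-b$. Let
$$Y=Y_0\big(I-(1-\varsigma)\widehat h\widehat h^T\big).$$
Up to the column signs $\sigma_T$, the rows of $Y$ are spiked samples as in Assumption \ref{ass}. Its kernel is
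$$V=\{v+(1/\varsigma-1)(\widehat h^Tv)\widehat h:\ v\in V_0\}.$$
Taking $v=v_0$ shows that the distance from $\widehat h$ to $V$ is at most $\varsigma/((1-\varsigma)\|v_0\|_2)$. Choose $b$ so close to $1$ that w.h.p.
\begin{equation}\label{c3}
3\sqrt n\,\|(I-P_V)\widehat h\|_2\le\varepsilon_1\sqrt m .
\end{equation}
As $\|v_0\|_2\le1/2$, we have $\|v+s\widehat h\|_2\ge(\|v\|_2+|s|)/2$ for all $v\in V_0$ and $s\in\R$. So (\ref{c1}) and (\ref{c2}) give $\|Gv\|_2\le2\varepsilon_1\sqrt m\|v\|_2$ on $V$. Regard $V$ as a subspace of $\R^n$, and set
$$A=\sqrt2\,\big(3\sqrt n\,(I-P_V)+2\varepsilon_1\sqrt m\,P_V\big),\qquad\nu=-Ah .$$
W.h.p., every $v\in\R^n$ satisfies
$$\|Gv\|_2\le3\sqrt n\|(I-P_V)v\|_2+2\varepsilon_1\sqrt m\|P_Vv\|_2\le\|Av\|_2 .$$
By (\ref{c1}) and (\ref{c3}), $\|\nu\|_2\le\varepsilon_1\sqrt{10m}\,\|h\|_2\le\varepsilon\sqrt m\|x\|_2$. This proves (i)--(iii).

\emph{Step 5: The reduction.} The measurements $y=A(x-h)=A(x_{\overline T}+\bar X\sigma_T)$ can be computed from $Y$, $T$, $\sigma_T$ and $x_{\overline T}$ alone. Suppose that some algorithm violates (iv). Given a matrix of samples from the testing problem in dimension $N$, choose $n$ with $\lfloor tn\rfloor=N$. Draw $T$, $\sigma$ and $x_{\overline T}$, place the columns of the matrix on $T$ with the signs $\sigma_T$, and call the result $Y$. Form $V=\ker Y$, $A$ and $y$, and run the algorithm. Put $z={\cal H}_K(\widehat x_T)$ with $K=\lceil2pN\rceil$, and answer ``spiked'' if $\|P_Vz\|_2>\|z\|_2/2$.

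In the spiked case, w.h.p.\ $x_J$ is $K$-sparse and $\|\widehat x-x\|_2\le\|x_J\|_2/20$. Hence $\|z-x_J\|_2\le\|x_J\|_2/10$. By (\ref{c1}) and (\ref{c3}), the distance from $x_J$ to $V$ is at most $\|x_J\|_2/5$. So the distance from $z$ to $V$ is at most $\|z\|_2/3$, and the answer is correct.

In the unspiked case, $V$ is distributed as the range of a standard Gaussian $N\times d$ matrix $Z$. By the Gaussian bound for the spectral norm and a union bound, w.h.p.\ every $K\times d$ submatrix of $Z$ has norm at most $\sqrt d+\sqrt K+2\sqrt{K\log(eN/K)}$. This is below $\sqrt N/4$ when $\eta$ and $p$ are smaller than an absolute constant. Then every $K$-sparse $z$ satisfies $\|P_Vz\|_2\le2\|Z^Tz\|_2/\sqrt N\le\|z\|_2/2$, and the answer is again correct. This contradicts Assumption \ref{ass}. \hfill$\Box$

\end{document}
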